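# Distributed Submodular Cover by Repeated GreeDi: A Tight Analysis of DisCover on a Fixed Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

How much larger does a summary become when greedy selection is carried out in distributed batches? The DisCover algorithm of Mirzasoleiman, Karbasi, Badanidiyuru and Krause reaches a quota $Q$ with $O(\sqrt\mu\,k\ln Q)$ elements. Here $k$ is the optimum, $m$ is the number of machines, and $\mu=\min(m,k)$. We determine how far this guarantee can be improved, for integral monotone submodular utilities, an arbitrary partition that stays fixed during the run, and worst-case tie-breaking. As $Q\to\infty$, the correct factor in place of $\sqrt\mu$ is $\Theta(1+\ln\mu/\ln(2/\alpha))$, where $\alpha$ is the algorithm's trade-off parameter. For polynomially small $\alpha$ we also find the exact constant, which is a step function of the exponent. If the acceptance threshold is $\alpha/\sqrt\mu$ and $\alpha=\mu^{-\gamma/2}$ with $1/(j+1)<\gamma<1/j$, the factor tends to an explicit number $s_j$ as $\mu\to\infty$. The first values are about $2.31$, $3.20$ and $4.14$. All the matching examples are coverage functions.

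## 1 Introduction

In submodular cover we look for the fewest data points whose utility reaches a quota $Q$. If $k$ points suffice, the greedy algorithm uses at most about $k\ln Q$, but it selects them one at a time. DisCover [1] selects them in batches, each computed by the distributed subroutine GreeDi [2]. One call to GreeDi can lose a factor of order $\sqrt\mu$, and the analysis in [1] charges this loss to every call.

That analysis leaves two questions open. First, can the loss really recur throughout a run? Second, how does the solution depend on the parameter $\alpha$, which trades communication for rounds? The experiments of [1] show that solutions shrink quickly as $\alpha$ decreases, yet the leading term of the size guarantee does not change while $\alpha k\ge m$.

We answer both questions for the unmodified algorithm on a fixed partition. The square-root loss cannot persist, and at $\alpha=1$ the worst-case loss over a long run is $\Theta(\ln\mu)$. Any polynomial decrease of $\alpha$ makes the loss a constant. For $\alpha>\mu^{-1/2}$ this constant falls in steps, at $\alpha=\mu^{-1/(2j)}$ for $j=\dots,4,3,2$, and we compute its limit between the steps. The lower bounds come from a coverage instance that keeps the optimal elements hidden from the coordinator for arbitrarily many rounds.

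## 2 Background and Related Work

The logarithmic guarantee of greedy for submodular cover is due to Wolsey [3], and examples with logarithmic loss go back to Johnson [4]. For a single call to GreeDi, a square-root guarantee is proved in [1]. Barbosa et al. [5] prove a guarantee of order $1/\sqrt k$ and give a matching example. Indyk et al. [6] prove a similar limitation for composable core-sets in general.

The example of [5] is the closest precursor of our construction. It hides an optimal set behind decoys that consist of a large shared part and a small private part. We borrow this device. Our additions are a recursive version that survives many calls, a second gadget that fixes the leading constant, and an amortized analysis that matches the two.

Other algorithms are known to benefit from several rounds. Assadi and Khanna [7] give an $r$-round protocol for maximum coverage with ratio $O(rk^{1/(r+1)})$, together with lower bounds for general protocols. Epasto et al. [8] give a randomized bicriteria trade-off between rounds and output size. FastCover [9] uses thresholds and sampling to come arbitrarily close to the greedy size guarantee, with a round bound that depends on the size of the dataset. These results do not determine the behavior of DisCover. We know of no earlier improvement to its guarantee in [1], and of no earlier example in which its loss relative to greedy persists as $Q\to\infty$.

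## 3 The Distributed Submodular Cover Problem

Let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and write $f(S\mid A)=f(S\cup A)-f(A)$. Given a positive integer $Q\le f(V)$, let $k$ be the least size of a set with value at least $Q$. The *gap* of $A$ is $R(A)=Q-f(A)$. The ground set is partitioned once into $V_1,\dots,V_m$. We assume $\mu=\min(m,k)\ge2$.

**GreeDi.** A *call* from $A$ with *batch* $\ell$ proceeds as in [1, Algorithm 4]. Machine $i$ makes $\ell$ greedy picks from $V_i$ for the function $f(\cdot\mid A)$ and sends them to a coordinator. The coordinator makes $\ell$ greedy picks from the received elements and returns them as a set $X$. A greedy run stops early only if it has no elements left. The *gain* of the call is $g=f(X\mid A)$.

**DisCover.** As in [1, Algorithm 3], start with $A=\emptyset$ and $\ell=1$, and make calls until $R(A)\le0$. If $g\ge\beta R(A)$, the call is *accepted* and $X$ is added to $A$. Otherwise it is *rejected* and $\ell$ is doubled. We write the threshold as
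$$\beta=\alpha/\sqrt\mu,\qquad 0<\alpha\le1,$$
which is the setting of the experiments in [1]. The threshold behind [1, Corollary 4.4] has the same form with a different value of $\alpha\le 1$, so it is covered too.

The *overhead* of DisCover is
$$\Gamma(m,k,\alpha)=\limsup_{Q\to\infty}\ \max\frac{|A|}{k\ln Q}.$$
The maximum is over instances with quota $Q$ and optimum $k$, over partitions, and over ways of breaking ties. The corresponding quantity for greedy lies in $[1-1/k,1]$. The guarantee of [1] is $\Gamma=O(\sqrt\mu)$.

### 3.1 A Naive Approach Towards a Tight Example

One might stack many copies of the example of [5], with one generation of decoys for each call. But the decoys meant for later calls are already attractive in the first call. Machines send them early, and the coordinator makes a large gain. Each generation must therefore hide the later generations as well as the optimum. The cost of this recursion determines the overhead.

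## 4 The Worst Case of DisCover

For an integer $j\ge0$, let $x_j\in(0,1]$ be the root of $1-x=j(1-e^{-x})$, and set
$$s_j=\frac1{1-e^{-x_j}}.$$
Since $s_j=j+x_j/(1-e^{-x_j})$, we have $j+1\le s_j\le j+e/(e-1)$.

### 4.1 Amortizing over Calls

A machine that hides valuable elements must send decoys. The call then destroys most of their marginal value, and that value never returns. Tracking this gives the following bound.

**Theorem 4.1.** *Suppose that GreeDi calls with batches at most $\bar\ell$ are made on a fixed partition, and that their outputs are added to $A$, initially empty, until the quota is reached. For all integers $j\ge0$ and $p,B\ge1$,*
$$|A|\le\left[e^{1/p}\Big(s_j+\frac{2j}p+\frac{\mu\bar\ell}{kB^j}\Big)+2(j+1)p^3B\,\frac{\bar\ell}k\right]k(1+\ln Q).$$

### 4.2 Estimating the Batch Size

To apply this bound we need to know where the doubling stops.

**Theorem 4.2.** *DisCover never uses a batch larger than $\max\{1,\ 1024\,k\max(\alpha^2,\beta)\}$.*

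### 4.3 Hiding the Optimum in Every Round

Our example combines three ideas. A warm-up instance drives the batch up to order $\alpha^2k$. Then $j$ layers of decoys hide the optimum and one another, with each layer multiplying the required $\mu$ by $O(1/\alpha^2)$. Finally, a few machines offer conflicting ways of covering the same region, so that the coordinator gains less than any one of them does locally.

**Theorem 4.3.** *For every $\eta>0$ there is a constant $C$ such that, whenever $j\ge1$ and $\mu\ge(C/\alpha^2)^j$, we have $\Gamma(m,k,\alpha)\ge(1-\eta)s_j$. This holds already for coverage functions with $Q=f(V)$.*

### 4.4 The Overhead

Together these theorems give the main result.

**Theorem 4.4.**

*(a) For all $m,k\ge2$ and $0<\alpha\le1$, with absolute implied constants,*
$$\Gamma(m,k,\alpha)=\Theta\Big(1+\frac{\ln\mu}{\ln(2/\alpha)}\Big).$$

*(b) Fix $\gamma\in(0,1)$ with $1/\gamma$ not an integer, and let $\alpha=\mu^{-\gamma/2}$. Then $\Gamma(m,k,\alpha)\to s_{\lfloor1/\gamma\rfloor}$ as $\mu\to\infty$.*

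*(c) If $\beta k\ge1$, there are instances with arbitrarily large $Q$ on which DisCover makes $\Omega(\sqrt\mu\,\ln Q/\alpha)$ calls.*

The first steps in part (b) are as follows.

| Range of $\gamma$ | $(1/2,1)$ | $(1/3,1/2)$ | $(1/4,1/3)$ | $(1/5,1/4)$ |
|---|---|---|---|---|
| Limit of $\Gamma$ | 2.31 | 3.20 | 4.14 | 5.11 |

Thus the dependence on $\mu$ in the size bound of [1] improves exponentially, while the term $\ln Q/\beta$ in its round bound is tight.

## 5 Conclusion

We have determined the overhead of DisCover on a fixed partition up to constants for all parameters, and exactly in the limit for $\alpha=\mu^{-\gamma/2}$ with $0<\gamma<1$, away from the steps. We do not determine the constant at the steps or for $\gamma>1$. In the latter range, Theorems 4.1 and 4.2 with $j=0$ bound it by $e/(e-1)+o(1)$. The upper bounds use the facts that the partition is fixed and that each call returns the coordinator's own selection. The lower bounds concern DisCover, not arbitrary distributed algorithms.

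# Appendix

### Proof of Theorem 4.1

Consider a call from $A$ with batch $\ell$ and output $X$. Let $\ell\theta$ be the largest value, under $f(\cdot\mid A)$, of a set sent by one machine. Let $\tau$ be the largest value of $f(e\mid A\cup X)$ over the received elements $e$. Every pick of the coordinator gains at least $\tau$, so $\tau\le g/\ell$.

**Lemma A.1.** *For every $j\ge0$ we have $\theta+j\tau\le s_j\,g/\ell$.*

**Proof.** Let $g_i$ be the coordinator's gain after $i$ picks. Comparison with the best machine's set gives $g_{i+1}-g_i\ge\max(\tau,\theta-g_i/\ell)$. Let $F$ be the piecewise linear function on $[0,1]$ with $F(i/\ell)=g_i/\ell$. Then $F'\ge\theta-F$ and $F'\ge\tau$. Using the first inequality on $[0,x_j]$ and the second on $[x_j,1]$,
$$g/\ell=F(1)\ge(1-e^{-x_j})\theta+(1-x_j)\tau=(\theta+j\tau)/s_j.\qquad\square$$

For $u\ge0$ define the potential
$$\Phi_i(A,u)=\max_{S\subseteq V_i}\big(f(S\mid A)-u|S|\big)\ge0 .$$
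It cannot increase as $A$ grows. An optimal set $O$ meets at most $\mu$ machines, so
$$R(A)\le\sum_i f(O\cap V_i\mid A)\le uk+\mu\max_i\Phi_i(A,u).\tag{1}$$

**Lemma A.2.** *Let $u\ge\theta$, and let $D$ be the prefix of machine $i$'s picks whose marginal gains exceed $u$. Then $\Phi_i(A\cup X,u)\le\tau|D|$.*

**Proof.** The machine cannot make $\ell$ picks that each gain more than $\theta$. Hence $f(e\mid A\cup D)\le u$ for every $e\in V_i$. For $S\subseteq V_i$,
$$f(S\mid A\cup X)\le f(D\mid A\cup X)+f(S\mid A\cup D)\le\tau|D|+u|S|.\qquad\square$$

**Lemma A.3.** *Suppose that, while the solution grows from $A$ to $A'$, some $N$ of the calls have $\theta\le u$ and $\tau\le\bar\tau$. Then for every $\varepsilon>0$,*
$$\Phi_i(A',u+\bar\tau+\varepsilon)\le\frac{\bar\tau}{\varepsilon N}\,\Phi_i(A,u).$$

**Proof.** Let the $t$-th of these calls take the solution from $A_t$ to $A_t^+$. Let $D_t$ be the prefix of machine $i$'s picks in that call with marginal gains above $u+\bar\tau+\varepsilon$, and put $D=\bigcup_tD_t$.

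For any set $Y$ we have $f(D\mid Y)=f(D_t\mid Y)+f(D\mid Y\cup D_t)$, and the last term is non-increasing in $Y$. Therefore
$$f(D\mid A_t)-f(D\mid A_t^+)\ge f(D_t\mid A_t)-f(D_t\mid A_t^+)\ge(u+\varepsilon)|D_t|.$$
The left sides sum to at most $f(D\mid A)$. So $\Phi_i(A,u)\ge f(D\mid A)-u|D|\ge\varepsilon\sum_t|D_t|$. Now apply Lemma A.2 to the call with the smallest $|D_t|$. $\square$

Set $K=s_j+2j/p+\mu\bar\ell/(kB^j)$ and $M=(j+1)p^2B$. Say that a call is *$w$-slow* if $g/\ell\le w$. We claim that after any $M$ calls that are $w$-slow, the gap is at most $Kkw$.

These calls have $\tau\in[0,w]$. So for some $h\in\{1,\dots,p\}$, at least $1+jpB$ of them have $(h-1)w/p\le\tau\le\bar\tau:=hw/p$. By Lemma A.1 they also have $\theta\le u:=s_jw-j(h-1)w/p$.

After the first of them, Lemma A.2 gives $\Phi_i(\cdot,u)\le w\bar\ell$ for every $i$. Apply Lemma A.3 to $j$ successive groups of $N=pB$ further calls, with $\varepsilon=w/p$. Each application divides the bound by at least $B$ and raises the second argument by $\bar\tau+\varepsilon$. At the end,
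$$\Phi_i\big(\cdot,(s_j+2j/p)w\big)\le w\bar\ell/B^j,$$
and (1) proves the claim.

Let epoch $r\ge0$ consist of the calls that start with gap in $(Qe^{-(r+1)/p},Qe^{-r/p}]$. There are at most $1+p\ln Q$ epochs, since a positive gap is at least $1$. Put $w_r=Qe^{-(r+1)/p}/(Kk)$. By the claim, epoch $r$ has at most $M$ calls that are $w_r$-slow.

Any other call of the epoch, starting with gap $R$, has $\ell<g/w_r\le e^{1/p}Kk\,g/R$. Since $g/R\le\ln(R/(R-g))$, the ratios $g/R$ of all calls but the last sum to at most $\ln Q$. Hence
$$|A|\le e^{1/p}Kk\ln Q+\bar\ell M(1+p\ln Q)+\bar\ell,$$
which implies the theorem. $\square$

### Proof of Theorem 4.2

Consider any call. Its gain is positive, because its first pick is the best single element. We have $\tau\le g/\ell$, and Lemma A.1 with $j=0$ gives $\theta\le2g/\ell$.

Take $u=2g/\ell+g\sqrt{2\mu/(\ell k)}$. The prefix in Lemma A.2 has $|D|\le\ell\theta/u$. So (1), applied to $A\cup X$, gives
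$$R(A)\le g+uk+\frac{2\mu g^2}{\ell u}\le g\Big(1+\frac{2k}\ell+2\sqrt{\frac{2\mu k}\ell}\Big).$$
If the call is rejected, then $g<\beta R(A)$. Since $1-\beta>1/4$, either $2\beta k/\ell>1/8$ or $2\beta\sqrt{2\mu k/\ell}>1/8$. Thus $\ell<16\beta k$ or $\ell<512\alpha^2k$ before the doubling. $\square$

### Proof of Theorem 4.3

We may assume $\eta\le1/100$, and it suffices to prove the bound $(1-O(\eta))s_j$. We first treat a prescribed batch, and then force DisCover to choose it.

**Proposition A.4.** *There is $C_1=C_1(\eta)$ with the following property. Let $j\ge1$, $\ell\le k/C_1$, $\mu\ge(C_1k/\ell)^j$ and $(1-\eta)k\le k'\le k$. For every $T$ there is a coverage instance on $m$ machines, with $Q=f(V)$ and optimum $k'$, such that:*

1. *With suitable tie-breaking, $T$ successive calls with batch $\ell$ each add $\ell$ elements and gain at least a fraction $\ell/(4jk)$ of the gap, without reaching the quota.*
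2. *$\ln Q\le(1+O(\eta))\,T\ell/(s_jk)+O(1)$, where the last term is independent of $T$.*

**Proof.** We take $C_1$ sufficiently large throughout. The hypotheses imply $\ell\ge\mu\ell/k\ge C_1^j$.

**Step 1: Parameters.** Set
$$q=\lfloor\eta\mu\rfloor,\quad c=\lfloor(1-2\eta)k/q\rfloor,\quad k_1=qc,\quad k_2=k'-k_1 .$$
Then $q\ge1/\eta$, $c\le2k/(\eta\mu)$, $k_1\ge(1-3\eta)k$ and $k_2\ge\eta k$. Next set
$$G=\lceil1/\eta\rceil,\quad\zeta=\frac{\eta}{8(j+1)^2},\quad b=\lfloor(1-\zeta)\ell/G\rfloor,\quad n=\ell-Gb,$$
so that $\zeta\ell\le n\le2\zeta\ell$.

Choose a rational $\rho\in[(1-2\eta)e^{-x_j},(1-\eta)e^{-x_j}]$. Let $u_1=1$ and $u_i=\max\{\rho,(1-b/\ell)^{i-2}\}$ for $2\le i\le G$. Let $P_i=b(u_1+\dots+u_i)$ and $U=P_G$. Since $u_i\ge(1-b/\ell)^{i-1}$,
$$\ell-P_i\le\ell(1-b/\ell)^i,\qquad0.6\,\ell\le U\le\ell.\tag{2}$$
Put $\Lambda=1-1/q+j\rho\in[1,j+1]$ and $\delta=U/(k_1\Lambda)\le\eta$. Comparison with an integral gives
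$$\frac U\ell\le\frac2G+\int_0^1\max(e^{-x_j},e^{-z})\,dz=\frac2G+\frac{1+je^{-x_j}}{s_j}.$$
The integral is at least $1-1/e$, and $\Lambda\ge(1-2\eta)(1+je^{-x_j})$. Hence
$$\frac{0.6\,\ell}{(j+1)k}\le\delta\le(1+O(\eta))\frac{\ell}{s_jk}.\tag{3}$$

Starting from $\theta_{T+1}=\lceil1/\delta\rceil$ and $y_{T+1}=\Lambda\theta_{T+1}$, define backwards
$$\theta_t=\lceil\theta_{t+1}/(1-\delta)\rceil,\quad y_t=y_{t+1}+U\theta_t/k_1,\quad\varphi_t=(1-1/q)\theta_t,\quad\tau_t=\rho\theta_t<\varphi_t .$$
Then $(1-2\delta)\theta_t\le\theta_{t+1}\le(1-\delta)\theta_t$. Since $y_t-y_{t+1}=\delta\Lambda\theta_t$, induction gives
$$\Lambda\theta_t/2\le y_t\le\Lambda\theta_t=\varphi_t+j\tau_t.\tag{4}$$
With $W=\lceil\ln(j+1)/\delta\rceil$, it follows that
$$y_r\le\varphi_t\quad\text{whenever }r\ge t+W.\tag{5}$$
We use $G$ *base machines*, $q$ *owners* and $W$ *helpers*. By (3) and the hypothesis on $\mu$, we have $G+q+W\le m$.

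**Step 2: Roots and windows.** Elements will be sets, and $f$ will be the area of their union. A *column* of length $v$ is a fresh copy of $(0,v]\times[0,1)$, whose first coordinate is called *height*. To cut a set into *strips* is to split the second coordinate into equal intervals.

There are $k_1$ columns of length $y_1$, called *roots*. Each owner holds $c$ roots as elements, numbered $1,\dots,c$.

Fix a round $t\le T$. A point of a root at height $y_t-z\theta_t/k_1$ has *depth* $z$. Across all roots, a depth interval of length $z$ has area $z\theta_t$. The *window* consists of the depths $[0,\ell)$. By (4) it stays above a positive height. *Band* $i$ consists of the depths
$$[P_{i-1},P_i)\ \cup\ [0,\,b(1-u_i)),$$
and has area $b\theta_t$.

For each round, base machine $i$ holds $b$ *leaders*, which are the strips of band $i$. It also holds $\ell-b$ *fillers*, which are the strips of the rest of the window. These $\ell$ sets are disjoint and have area $\theta_t$ each.

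For each round, every owner holds $\ell$ fillers, which are the strips of the window with that owner's roots removed. Every helper holds copies of the first owner's fillers. These fillers have area $\varphi_t$ each.

**Step 3: Masks.** We build the decoys of the first owner for $t=T,T-1,\dots,1$. Consider each of its roots, with $v=y_t$, and each column born in a round after $t$, with $v$ equal to its length. For every integer $i\ge1$ with $v-(i-1)\tau_t>\varphi_t$, create:

- a *child* column of length $v-i\tau_t>0$, said to be born in round $t$;
- a round-$t$ *mask*, which is the union of this child and the slice of the parent column at heights $(v-i\tau_t,\ v-(i-1)\tau_t]$.

A round-$t$ mask has area in $(\varphi_t,y_t]$, and it has width exactly one at every height up to its area. The round-$t$ masks are disjoint. They cover all heights in $(\varphi_t,y_t]$ of the owner's roots and of the columns born after round $t$.

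Every other owner holds the same masks, with each root replaced by its own root of the same number. The children are shared by all owners.

**Claim.** *The number $h_t$ of columns born in round $t$ is at most $n/2$.*

Fix a root of the first owner. Describe a descendant born in round $t$ by a multiset $\mathcal M$ of rounds: include $r$ with multiplicity $i$ if the line of descent has a column born in round $r$ with index $i$. This multiset determines the descendant. With $\sigma=\max\mathcal M$, its mask has area
$$y_\sigma-\sum_{r\in\mathcal M}\tau_r+\tau_t>\varphi_t\ge\varphi_\sigma .$$
By (4) and (5), we get $\sum_{r\in\mathcal M}\tau_r-\tau_t<j\tau_\sigma$ and $\sigma<t+W$.

If $\sigma=t$, there are at most $j$ possibilities. Otherwise, remove one copy each of $\sigma$ and $t$, and write the remaining rounds as $\sigma-d$. Since $\tau_{\sigma-d}\ge(1+\delta d)\tau_\sigma$, the numbers $d$ satisfy $\sum(1+\delta d)<j-1$. So there are at most $j-2$ of them, and their sum is below $j/\delta$.

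Divide each $d$ by $B_0=\lceil1/(j\delta)\rceil\le5k/\ell$, with remainder. The quotients sum to less than $j^2$. An integer $N$ has $e^{O(\sqrt N)}$ partitions, so the quotients form one of $e^{O(j)}$ multisets. There are at most $B_0^{j-2}$ choices for the remainders, and at most $W\le e^{O(j)}B_0$ choices for $\sigma$. Thus, for an absolute constant $C_0$,
$$h_t\le c\,C_0^j(k/\ell)^{j-1}\le(2\ell/\eta)(C_0/C_1)^j\le\zeta\ell/2 .$$
This proves the claim.

**Step 4: Keys and spares.** In round $r$ the coordinator must cover the children born in that round without touching their parents. We supply separate elements for this purpose, and hide them until round $r$.

Give each parent of a round-$r$ child an *$r$-twin*. This is a fresh column of the same length, taken to be $y_r$ if the parent is a root. Build a family $E_r$ by going through $t=r,r-1,\dots,1$ for as long as $\varphi_t<y_r$. Include a copy of a round-$t$ mask of the first owner if both of the following hold:

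- its child is shorter than $y_r$;
- its parent has an $r$-twin or is the child in a member already included.

In the copy, discard the heights above $y_r$, and move the slice to the parent's $r$-twin if there is one. We still call these copies round-$t$ masks. Each has area above $\varphi_t$ and width one up to its area, and those of the same round in $E_r$ are disjoint.

The round-$r$ members of $E_r$ are the *keys* of round $r$. There is one for each child born in round $r$, and it has the same area as the original mask.

There are at most $h_r$ twins for round $r$. The keys cover each of them except for an initial segment of length at most $\varphi_r$. Create $n-h_r\ge h_r$ disjoint *spares* of area $\varphi_r$ that cover these segments, using one spare per segment and padding with fresh columns. Helper number $r\bmod W$ holds $E_r$ and these spares.

Let $Z_r$ be the union of the keys and spares of round $r$. It consists of the children born in round $r$, the $r$-twins and the padding, and its area is at most $n(j+1)\theta_r$. Let $Z_{T+1}$ be a fresh column of length one. Cut $Z_1\cup\dots\cup Z_{T+1}$ into $k_2$ *residual strips*, and give these to the first owner. This completes the instance.

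The roots and residual strips cover everything. Each of them has a part that lies in no other element: the bottom of the root, or the strip's share of $Z_{T+1}$. So the optimum is $k_1+k_2=k'$.

**Step 5: What the machines send.** We show by induction that, before call $t$, the covered region is exactly $Z_1\cup\dots\cup Z_{t-1}$ together with the parts of the roots above height $y_t$.

Assume this for $t$. Earlier leaders and spares are covered. By (2), a filler of round $t-1$ has marginal gain at most $0.4\,\ell\theta_{t-1}/(\ell-b)\le\theta_t/2$. Older windows are fully covered, since $0.4\,\ell\theta_r\le U\theta_{r+1}$. By (3), a residual strip has marginal gain at most
$$\frac{n(j+1)\theta_t}{\delta k_2}\le\frac{\theta_t}2.\tag{6}$$
Later leaders, fillers and spares are no larger than their counterparts of round $t$. In particular, each base machine can send its $\ell$ elements of round $t$.

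On an owner or a helper, only roots and masks can have marginal gain above $\varphi_t$. They have the following property.

$(*)$ *Every uncovered point above height $\varphi_t$ in a root or mask of the machine lies in a round-$t$ mask of that machine.*

For an owner, this follows from Step 3. On a helper, the families $E_r$ with $r<t$ are fully covered. By (5), at most one of its families with $r\ge t$ has $y_r>\varphi_t$, and the others have no points above height $\varphi_t$. In that one family, an uncovered point at height $h>\varphi_t$ lies in an $r$-twin or in the child of a member of $E_r$. If it lies in a child born in round $t$, we are done. Otherwise, take the round-$t$ mask whose slice contains height $h$ of that column, or of its original in the case of a twin. The child of this mask is shorter than $h\le y_r$, so its copy belongs to $E_r$ and contains the point. This proves $(*)$.

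The machine can now pick its round-$t$ masks in non-increasing order of area. Indeed, suppose the largest unpicked one has area $v$. By $(*)$, all points of the machine's roots and masks above height $v$ are already covered. These elements have width at most one at every height, so none gains more than $v$.

Once the round-$t$ masks are picked, all marginal gains are at most $\varphi_t$. The machine then picks the spares of round $t$, if it holds them, and completes its batch with fillers of round $t$. Each of these gains exactly $\varphi_t$. Since $n\le\ell$, all keys and spares of round $t$ reach the coordinator.

**Step 6: What the coordinator picks.** Give each key and spare of round $t$ a *price* equal to its area. Give each leader of band $i$ the price $u_i\theta_t$. These are $n+Gb=\ell$ elements, and every price is at least $\tau_t$. Pick them in non-increasing order of price, taking the bands in order. Each pick then gains exactly its price.

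This is a valid greedy order, because no received element ever gains more than the largest remaining price:

- A mask gains at most the price of the key with the same child. Once that key is picked, it gains at most $\tau_t$.
- A spare gains at most its price.
- A leader gains at most $\theta_t$ while band 1 is incomplete, and at most its own price afterwards.
- A filler gains at most $\theta_t$. If the first incomplete band is $i\ge2$, then by (2) it gains at most $(\ell-P_{i-1})\theta_t/(\ell-b)\le u_i\theta_t$. If all bands are complete, it gains at most $\theta_t/2$, and all remaining prices are at least $\varphi_t$.

The picks cover exactly $Z_t$ and the depths $[0,U)$, which are the root heights $(y_{t+1},y_t]$. This completes the induction.

The gain of call $t$ is at least $U\theta_t\ge0.6\,\ell\theta_t$. By (4) and (6), the gap before it is at most $(j+1)k\theta_t$. This proves statement 1.

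Finally, the $\theta_t$ are integers, so all coordinates in the construction have a common denominator independent of $T$. Every element is therefore a union of cells of one fixed grid. Counting cells turns $f$ into an ordinary coverage function. We have $Q=O(\theta_1)=O((1-\delta)^{-T})$, with constants independent of $T$, and statement 2 follows from (3). $\square$

**Forcing the batch.** Let $\varepsilon=\min(\eta^2/256,\,1/C_1)$, and let $\ell$ be the largest power of two that is at most $\varepsilon\alpha^2k$. If $C$ is large, the hypothesis $\mu\ge(C/\alpha^2)^j$ ensures that $\ell$ exists, that Proposition A.4 applies, and that
$$\frac\ell{\beta k}\ge\frac{\varepsilon\alpha\sqrt\mu}2\ge4j.\tag{7}$$
So DisCover accepts the calls of Proposition A.4 once its batch is $\ell$. To reach that batch we add a warm-up instance on a disjoint universe, modeled on [5]. Set
$$q_0=\lfloor\eta\mu/4\rfloor,\quad c_0=\lfloor\eta k/(2q_0)\rfloor,\quad k_0=q_0c_0\in[\eta k/4,\eta k/2],\quad K=\Big\lceil\frac{2\ell}{3\beta k_0}\Big\rceil .$$
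By (7), $\beta k_0K\le0.7\,\ell$. Consequently
$$c_0K^2\le\frac{\ell^2}{q_0\beta^2k_0}\le\frac{32\varepsilon\ell}{\eta^2}\le\frac\ell8 .$$

The warm-up universe consists of $k_0$ *goals* and $c_0K$ *shared blocks*, each with $K$ points, and $N_0$ further points. Choose $N_0\in[\ell,2\ell)$ so that $\ell$ divides $N_0+c_0K+k_0-c_0$. The elements are distributed as follows.

- Each of $q_0$ machines holds $c_0$ of the goals.
- Each of these machines also holds $c_0K$ *baits*. Its $i$-th bait is the $i$-th shared block together with the $i$-th point of its goals.
- Every machine holds the $N_0$ further points as singletons.

The optimum $k_w$ of this instance is at most $k_0+c_0K+N_0\le\eta k$. Combine it with the instance of Proposition A.4 for $k'=k-k_w$, whose total value we call $Q'$. Replace every warm-up point by $Q'+1$ copies, and let $Q=f(V)$. The optimum is exactly $k$, and $\ln Q=\ln Q'+O(1)$ as $T\to\infty$.

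Measure values in units of $Q'+1$. The initial gap $R$ then satisfies $2\ell/3\le\beta R\le\ell$, since $\beta\le1/10$.

While $A=\emptyset$ and the batch is $\ell'\le\ell$, each machine picks its baits, which cover its goals, and then singletons. No goal is sent, so the gain is at most $\ell'+c_0K^2$. For $\ell'\le\ell/2$ this is at most $5\ell/8$, and the call is rejected. With batch $\ell$, the coordinator picks the baits of one machine and then singletons. It gains at least $\ell$, so the call is accepted.

From then on, baits gain at most one, and the number of uncovered goals and singletons is a multiple of $\ell$. Break ties in favor of goals and singletons. While any remain, the coordinator receives at least $\ell$ distinct ones: either some machine sends $\ell$ of them, or every machine sends all that it has. It picks $\ell$ of them and gains at least $\ell$, so the call is accepted.

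The warm-up universe is thus fully covered at the end of a call, with the batch equal to $\ell$ and the main instance untouched. The next $T$ calls add $T\ell$ elements. Letting $T\to\infty$ gives $\Gamma\ge(1-O(\eta))s_j$. $\square$

### Proof of Theorem 4.4

We first record a standard bad example for greedy. Take a grid with $k$ columns and $y$ rows, let $Q=ky$, and make each column an element. While $y'\ge2$ rows are unassigned, make the next $\lceil y'/k\rceil$ rows one further element. The optimum is $k$, and greedy can pick all these row elements in order. Each step leaves at least a fraction $1-1/k$ of $y'+k$, so there are at least $(k-1)\ln Q-O_k(1)$ of them. If one machine holds everything, DisCover can follow this greedy order. Hence $\Gamma\ge1/2$ for all parameters.

For the upper bounds, note that a run with no rejected call is the centralized greedy algorithm, which has $|A|\le k\ln Q+1$. In every other run, Theorem 4.2 lets us apply Theorem 4.1 to the accepted calls with $\bar\ell=1024k\max(\alpha^2,\beta)$.

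**(a)** We have $\bar\ell\le1024\alpha k$. Take $p=1$, $B=\lceil2/\alpha\rceil$ and $j=\lceil\ln\mu/\ln(2/\alpha)\rceil$. Then $B^j\ge\mu$ and $B\bar\ell/k=O(1)$, so $\Gamma=O(j+1)$.

For the lower bound, take the constant $C\ge4$ of Theorem 4.3 for $\eta=1/2$, and let $j=\lfloor\ln\mu/\ln(C/\alpha^2)\rfloor$. Then $\Gamma\ge(j+1)/2$, by that theorem if $j\ge1$ and by the grid example if $j=0$.

**(b)** Let $j=\lfloor1/\gamma\rfloor$. Since $j\gamma<1$, the hypothesis of Theorem 4.3 holds for every fixed $\eta$ once $\mu$ is large. So $\liminf\Gamma\ge s_j$.

For the upper bound, we have $\bar\ell/k=1024\mu^{-\gamma}$. Fix $p$ and take $B=\lceil\mu^\gamma/\ln\mu\rceil$. Then $B\bar\ell/k\to0$. Also $\mu\bar\ell/(kB^j)\to0$, because $(j+1)\gamma>1$. Thus $\limsup\Gamma\le e^{1/p}(s_j+2j/p)$, and we let $p\to\infty$.

**(c)** In the grid example, a call with batch $\ell$ gains at least a fraction $1-e^{-\ell/k}$ of the gap. Since $\beta\le1/\sqrt2$, it is accepted whenever $\ell\ge2\beta k$. The batch therefore never exceeds $4\beta k$. Selecting all the row elements takes $\Omega(\ln Q/\beta)=\Omega(\sqrt\mu\,\ln Q/\alpha)$ calls. $\square$
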